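\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\W}{\mathcal W}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title[Clipped SGD with a fixed batch size for MEM]{On the Dynamics of Clipped Stochastic Gradient Descent for the Empirical Maximum Entropy on the Mean Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
King-Roskamp, Rioux, Choksi and Hoheisel solve the empirical \emph{Maximum Entropy on the Mean (MEM)} problem by clipped stochastic gradient descent on the exponential of its dual. Their convergence theorem needs unbounded batch sizes, while their experiments keep the batch size fixed. We determine what a fixed batch size can do for the quadratic fidelity and $n$ data points of diameter $D$. With batches of size one the method always converges. It finds the MEM solution on every instance exactly when the clipping level is at least $\Gamma_nD$, for an explicit $\Gamma_n\sim n/(e\log n)$. With any fixed batch size of two or more, and clipping levels up to a constant times $Dn/\log n$, its mean dynamics in $\R^d$ can approximate an arbitrary inward-pointing flow on a ball of $\R^{d-1}$. In particular, although every loss is smooth and strongly convex and the steps vanish, the iterates can approach a limit cycle almost surely from every starting point. The order $n/\log n$ and the loss of one dimension are both optimal.
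\end{abstract}

\maketitle

\section{Introduction}

Consider a linear inverse problem $Ax\approx b$, with $A\in\R^{d\times p}$, for which examples $x_1,\dots,x_n\in\R^p$ of the unknown signal are available. Let $\hat\mu_n$ be their empirical measure. The \emph{empirical MEM method} \cite{KCH} with quadratic fidelity and parameter $\alpha>0$ returns the solution of
\begin{equation}\label{P}
\min_{x\in\R^p}\ \frac\alpha2\|Ax-b\|^2+\kappa_{\hat\mu_n}(x),\qquad
\kappa_{\hat\mu_n}(x):=\inf\{\mathrm{KL}(Q\Vert\hat\mu_n):\E_Q[X]=x\}.\tag{$P$}
\end{equation}
King-Roskamp, Rioux, Choksi and Hoheisel \cite{KRCH} observed that the exponential of the Fenchel dual objective is an empirical risk. With $y_i:=Ax_i-b$, it is
\begin{equation}\label{risk}
f(z):=\frac1n\sum_{i=1}^n\ell(y_i,z),\qquad
\ell(y,z):=\exp\Big(\frac{\|z\|^2}{2\alpha}+\langle y,z\rangle\Big).
\end{equation}
If $z^*$ minimizes $f$, then $x(z^*)$ solves \eqref{P}, where
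\begin{equation}\label{recovery}
x(z):=\sum_{i=1}^nw_i(z)x_i,\qquad w_i(z):=\frac{\exp\langle y_i,z\rangle}{\sum_j\exp\langle y_j,z\rangle}.
\end{equation}
Since gradients of $\ell$ can be very large, they minimize $f$ by projected clipped stochastic gradient descent (SGD):
\begin{equation}\label{sgd}
z_{k+1}=P_{B_r}\big(z_k-\beta_k\clip_\gamma\nabla f_{S_k}(z_k)\big),\qquad
\clip_\gamma v:=\min\{1,\gamma/\|v\|\}\,v.
\end{equation}
Here $S_k$ is a random batch of $m_k$ indices, and $f_S$ is the average of $\ell(y_i,\cdot)$ over $S$.

Adapting \cite{MJ}, they prove that $z_k\to z^*$ almost surely if $\sum\beta_k=\infty$, $\sum\beta_k^2<\infty$ and $\sum\beta_k/m_k<\infty$. These conditions force the batch sizes to be unbounded. The attraction of \eqref{sgd}, however, is a small fixed cost per step, and the experiments in \cite{KRCH} use $m_k=5$ or $m_k=10$. We therefore ask: \emph{what does \eqref{sgd} compute when the batch size $m$ is fixed?}

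The literature suggests the answer ``a biased solution''. Clipping is known to move the stationary points of SGD \cite{CWH}, and tight bounds on this bias are given in \cite{KHS}. Recent work includes a quadratic example with almost sure convergence to a wrong point \cite{Suv}, and guarantees without bias for overparameterized models \cite{LK}. Closest to our study, Song, Steinke, Thakkar and Thakurta \cite{SSTT} show that clipping a generalized linear model amounts to a Huber-type change of the loss, and that for softmax regression the clipped field need not be a gradient. These results leave open what the iterates do inside the region allowed by the bias.

For $m=1$ the suggested answer is correct. For $m\ge2$ there need not be any limit, and the long-run behavior can be that of essentially any differential equation. We prove the following, where $D:=\max_{i,j}\|y_i-y_j\|$.
\begin{enumerate}[label=(\roman*)]
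\item For $m=1$ the iterates converge at every clipping level. The smallest level which guarantees the limit $z^*$ is exactly $\Gamma_nD$, with $\Gamma_n\sim n/(e\log n)$. For every $m$, any level $\gamma>nD$ guarantees this limit. Neither threshold involves $b$, $\alpha$ or the dimension (Theorem~\ref{thm:pos}).
\item For each $m\ge2$ and $\gamma\le cn/\log n$, a dataset with $D\le1$ can make the mean dynamics reproduce a prescribed vector field in dimension $d-1$, up to an arbitrarily small $C^1$ error (Theorem~\ref{thm:main}). The constant $c$ depends on $m$, the field and the accuracy.
\item Consequently, for $d\ge3$ the iterates can approach a limit cycle almost surely, while an unobserved pixel of the reconstruction swings between black and white forever (Corollary~\ref{cor:cycle}). No cycle exists for $d\le2$.
\end{enumerate}

We know of no earlier example in which clipped SGD with vanishing steps cycles on a strongly convex problem. The form of (ii), arbitrary dynamics on an attracting hypersurface, goes back to Smale's theorem on competing species \cite{Smale}; see \cite{AFP} for learning in games. Approximating a flow by a sigmoidal network is also a known idea \cite{FN}. What is new here is that clipping builds such a network from a bounded number of outliers, with one pair of outliers for each neuron.

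Section~\ref{sec:prelim} introduces the mean field of \eqref{sgd} and the tools we use. Section~\ref{sec:pos} proves the convergence results, and Section~\ref{sec:main} contains the construction.

\medskip
\noindent\emph{Notation:} Norms are Euclidean, $B_r$ is the closed ball of radius $r$ about $0$, and $P_K$ is the projection onto a closed convex set $K$. The standard basis is $e_1,\dots,e_d$, the map $\Pi:\R^d\to\R^{d-1}$ drops the last coordinate, and $\B$ is the closed unit ball of $\R^{d-1}$. We put $\sigma(t):=1/(1+e^{-t})$ and $U(u):=u/\|u\|$. The derivative $U'(u)$ is $\|u\|^{-1}$ times the orthogonal projection onto $u^\perp$.

\section{Preliminaries}\label{sec:prelim}

\subsection{The mean field}
We work under the following standing assumption.
\begin{tcolorbox}[colback=gray!5!white,colframe=gray!75!black]
(A) We have $n\ge3$, $D>0$, $r>\alpha\max_i\|y_i\|$ and $z_0\in B_r$. The steps $\beta_k>0$ are deterministic, with $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$. All batch indices are independent and uniform on $\{1,\dots,n\}$.
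\end{tcolorbox}
This is the sampling model (S2) of \cite{KRCH}, and any radius above the a priori bound used there is admissible. Unless stated otherwise, all batches have size $m$. Define
\[
G_S(z):=\clip_\gamma\nabla f_S(z),\qquad F(z):=\E[G_S(z)].
\]
Since $\clip_\gamma=P_{B_\gamma}$ is nonexpansive, $F$ is bounded and locally Lipschitz. We call the flow of $\dot z=-F(z)$ the \emph{mean flow}. Completing the square gives
\begin{equation}\label{radial}
\ell(y,z)=\exp\Big(\frac{\|z+\alpha y\|^2}{2\alpha}-\frac{\alpha\|y\|^2}2\Big),
\end{equation}
so every $f_S$ is smooth and strongly convex. Moreover,
\begin{equation}\label{grad}
\nabla f_S(z)=f_S(z)\big(z/\alpha+\bar y_S(z)\big),
\end{equation}
where $\bar y_S(z)$ is the mean of the batch under weights proportional to $\exp\langle y_i,z\rangle$.

\subsection{Tools from stochastic approximation and dynamics}
Invariance under a flow always refers to both time directions. A compact invariant set is \emph{internally chain transitive (ICT)} if the flow restricted to it has no proper attractor. Such a set is connected and chain recurrent \cite[Proposition 5.3]{Ben}. We use five known results.

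\begin{enumerate}[label=(T\arabic*)]
\item \cite[Proposition 4.1, Theorem 5.7]{Ben} Let $(z_k)$ be bounded, with $z_{k+1}=z_k-\beta_k(F(z_k)+M_k)$ for large $k$ and $\sum\beta_kM_k$ convergent. Then its set of accumulation points is ICT for the mean flow.
\item \cite[Theorem 6.15]{Ben} If in addition $d=2$ and the flow strictly decreases area, this set consists of zeros of $F$.
\item \cite[Theorem 1]{Pem} In the same recursion, let $M_k$ be bounded martingale differences and $\beta_k\asymp k^{-a}$ with $a\in(1/2,1]$. Let $\hat z$ be a zero near which $F$ is smooth, and suppose that $-F'(\hat z)$ has an eigenvalue with positive real part. Suppose also that the conditional mean of $\langle\theta,M_k\rangle_+$ is bounded away from zero over unit vectors $\theta$ whenever $z_k$ is near $\hat z$. Then $\mathbb P(z_k\to\hat z)=0$.
\item \cite{Fen}, \cite[Theorem 4.1]{HPS} Fix $\rho,s_0>0$. On $\mathbb T^{d-1}\times[-s_0,s_0]$, every sufficiently $C^1$-small perturbation of $\dot\xi=0$, $\dot s=e^{-\rho s}-1$ has an invariant $C^1$ graph $s=\chi(\xi)$. The function $\chi$ tends to zero in $C^1$ with the perturbation. The graph contains all invariant sets in a fixed neighborhood of $\{s=0\}$.
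\item \cite{Hor} Finite sums $\sum_jv_j\sigma(\langle a_j,\cdot\rangle+\theta_j)$ approximate any $C^1$ map, together with its derivative, uniformly on compact sets.
\end{enumerate}

The next lemma lets us disregard the projection.

\begin{lemma}[Absorption]\label{lem:absorb}
Allow arbitrary batch sizes, and let $\bar G_k$ be the conditional mean of $G_{S_k}(z_k)$ given the past. Let $K\subset B_r$ be nonempty, closed and convex. Suppose that for each $\varrho>0$ there are $c>0$ and $k_0$ such that $\langle\bar G_k,z_k-P_Kz_k\rangle\ge c$ whenever $k\ge k_0$ and $\dist(z_k,K)\ge\varrho$. Then $\dist(z_k,K)\to0$ almost surely.
\end{lemma}

\begin{proof}
Put $d_k:=\dist(z_k,K)$. As $P_{B_r}$ is nonexpansive and fixes $P_Kz_k$,
\[
d_{k+1}^2\le d_k^2-2\beta_k\langle\bar G_k,z_k-P_Kz_k\rangle+\epsilon_k,
\]
where $\epsilon_k$ is $\gamma^2\beta_k^2$ plus a martingale difference of size $O(\beta_k)$. Thus $\sum\epsilon_k$ converges almost surely. Since $\sum\beta_k=\infty$, we have $d_k<\varrho$ infinitely often. If $d_k\ge\varrho$ for a large $k$, let $j<k$ be the last index with $d_j<\varrho$. Then $d_k^2\le(\varrho+\gamma\beta_j)^2+\sum_{j<i<k}\epsilon_i$, and $j\to\infty$ with $k$. Hence $\limsup d_k\le\varrho$.
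\end{proof}

\begin{proposition}[Limit sets]\label{prop:limit}
Almost surely, the set $\mathcal L$ of accumulation points of $(z_k)$ is ICT for the mean flow and lies in $C:=-\alpha\conv\{y_1,\dots,y_n\}$.
\end{proposition}

\begin{proof}
By \eqref{grad}, $G_S(z)$ is a positive multiple of $z-z'$ for some $z'\in C$. Therefore
\begin{equation}\label{hull}
\langle F(z),z-P_Cz\rangle>0\qquad\text{for }z\notin C.
\end{equation}
By compactness, Lemma~\ref{lem:absorb} applies with $K=C$. As $C$ lies in the interior of $B_r$, the projection is eventually inactive. The martingale $\sum\beta_k(G_{S_k}(z_k)-F(z_k))$ is bounded in $L^2$, so (T1) applies.
\end{proof}

\section{Convergence with a fixed batch size}\label{sec:pos}

Define
\[
g_n(t):=\big((n-1)t\big)^{1-t}(1-t)^t,\qquad\Gamma_n:=\max_{0\le t\le1}g_n(t).
\]
For $t\le(\log n)^{-1/2}$ we have $g_n(t)=(1+o(1))\,t\,n^{1-t}$, and larger $t$ contribute only $o(n/\log n)$. Hence $\Gamma_n\sim n/(e\log n)$.

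\begin{theorem}[Convergence and exact threshold]\label{thm:pos}
Under \emph{(A)} the following hold.
\begin{enumerate}[label=(\roman*)]
\item For every $m$, if $\gamma\ge\Gamma_nD$, then $z^*$ is an asymptotically stable equilibrium of the mean flow. Conversely, given $m$, $n$, $D$ and $0<\gamma<\Gamma_nD$, there is an instance with $\mathbb P(z_k\to z^*)=0$.
\item If $m=1$, then $(z_k)$ converges almost surely for every $\gamma>0$. The limit minimizes the convex function
\[
\Phi(z):=\frac1n\sum_{i=1}^n\int_0^{\|z+\alpha y_i\|}\min\Big\{\gamma,\ \frac t\alpha\exp\Big(\frac{t^2}{2\alpha}-\frac{\alpha\|y_i\|^2}2\Big)\Big\}\,dt.
\]
It equals $z^*$ if $\gamma\ge\Gamma_nD$.
\item For every $m$, if $\gamma>nD$, then $z_k\to z^*$ almost surely.
\item For all $m$ and $\gamma$, the mean flow strictly decreases volume if $d\ge2$. If $d\le2$, then almost surely every accumulation point of $(z_k)$ is a zero of $F$.
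\end{enumerate}
\end{theorem}

The constant $\Gamma_n$ comes from an entropy identity for the gradients at the solution.

\begin{lemma}[Gradients at the solution]\label{lem:gamma}
Put $w_i:=w_i(z^*)$ and $H:=-\sum_jw_j\log w_j$. Then
\begin{equation}\label{entropy}
\nabla_z\ell(y_i,z^*)=w_i\exp\Big(H-\frac{\|z^*\|^2}{2\alpha}\Big)\Big(y_i-\sum_jw_jy_j\Big),
\end{equation}
and this vector has norm strictly less than $\Gamma_nD$.
\end{lemma}

\begin{proof}
Optimality gives $z^*=-\alpha\sum_jw_jy_j$, whence $\sum_jw_j\log\ell(y_j,z^*)=-\|z^*\|^2/(2\alpha)$. Since $\ell(y_j,z^*)=w_j\,nf(z^*)$, we obtain $\log(nf(z^*))=H-\|z^*\|^2/(2\alpha)$. This proves \eqref{entropy}.

With $t=w_i$, the last factor in \eqref{entropy} has norm at most $(1-t)D$. The entropy is largest when the other weights are equal, so $e^H\le t^{-t}\big((n-1)/(1-t)\big)^{1-t}$. The norm is therefore at most $g_n(t)D\exp(-\|z^*\|^2/(2\alpha))$. This settles the case $z^*\ne0$. If $z^*=0$, then $t=1/n$. This is not a maximizer of $g_n$, because $(\log g_n)'(1/n)=n-n/(n-1)>0$.
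\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
(i) If $\gamma\ge\Gamma_nD$, no batch is clipped near $z^*$ by Lemma~\ref{lem:gamma}. There $F=\nabla f$, which gives stability.

For the converse, take $A=1$, $x_1=D$ and $x_2=\dots=x_n=0$. Let $t$ maximize $g_n$, define $\zeta\ne0$ by $e^{\zeta D}=(n-1)t/(1-t)$, and put $b=tD+\zeta/\alpha$. Then $z^*=\zeta$ and $w_1=t$. By \eqref{entropy}, the first gradient equals $a:=\Gamma_nD\exp(-\zeta^2/(2\alpha))$, and the others equal $-a/(n-1)$. Choose $\alpha$ so that
\[
\max\{1/2,\,1-1/m\}\,a<\gamma<a.
\]
Only the batch $(1,\dots,1)$ is then clipped at $z^*$, so $F(z^*)=n^{-m}(\gamma-a)\ne0$. Thus $\{z^*\}$ is not invariant, and Proposition~\ref{prop:limit} excludes convergence to it.

\smallskip
(ii) By \eqref{radial}, each loss is radial about $-\alpha y_i$, so $F=\nabla\Phi$. The integrands are nonnegative and nondecreasing, so $\Phi$ is convex. It is coercive, and its minimizers lie in $C$ by \eqref{hull}. For any minimizer $\hat z$,
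\[
\E\big[\|z_{k+1}-\hat z\|^2\mid z_0,\dots,z_k\big]\le\|z_k-\hat z\|^2-2\beta_k\big(\Phi(z_k)-\min\Phi\big)+\gamma^2\beta_k^2.
\]
By the Robbins--Siegmund theorem \cite{RS}, almost surely $\|z_k-\hat z\|$ converges and $\sum\beta_k(\Phi(z_k)-\min\Phi)<\infty$. Using a countable dense set, the first property holds for all minimizers at once. By the second, a subsequence tends to a minimizer, and then so does the whole sequence. If $\gamma\ge\Gamma_nD$, then $\nabla\Phi=\nabla f$ near $z^*$, so $z^*$ is the only minimizer.

\smallskip
(iii) Put $M:=\gamma/D>n$ and let $z\in C$. By \eqref{grad}, $\|\nabla f_S(z)\|\le Df_S(z)$. If $f(z)<M/n$, then every $f_S(z)<M$, so $F(z)=\nabla f(z)$.

Suppose instead that $f(z)\ge M/n$. The clipping factor $c_S\in(0,1]$ satisfies $c_Sf_S\ge\min\{f_S,M\}$. Convexity and $f_S(0)=1$ give
\[
\langle G_S(z),z\rangle\ge c_S(f_S(z)-1)\ge\min\{f_S(z),M\}-1\ge\frac1m\sum_{i\in S}\min\{\ell(y_i,z),M\}-1.
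\]
Taking expectations, $\langle F(z),z\rangle\ge\min\{f(z),M/n\}-1=M/n-1>0$.

An orbit in $\mathcal L\subset C$ must therefore enter $\{f<M/n\}$, since otherwise $\|z\|^2$ would decrease at a fixed rate forever. From then on it follows the gradient flow of $f$ and tends to $z^*$. Hence $z^*\in\mathcal L$. As $f(z^*)\le1<M/n$, the set $\{z^*\}$ is an attractor of the flow on $\mathcal L$. Since $\mathcal L$ is ICT, it equals $\{z^*\}$.

\smallskip
(iv) Off the null set $\{\|\nabla f_S\|=\gamma\}$, the Jacobian of $G_S$ is $\clip_\gamma'(\nabla f_S)\nabla^2f_S$. The first factor is positive semidefinite of rank at least $d-1$, and the second is positive definite. For $d\ge2$ the trace is therefore locally bounded below by a positive constant. Liouville's formula shows that the mean flow strictly decreases volume, and (T2) settles $d=2$. For $d=1$, $F$ is nondecreasing, hence the derivative of a convex function, and the proof of (ii) applies.
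\end{proof}

\begin{remark}[Two ways to secure convergence]
If each gradient is clipped before the batch is averaged, then $F=\nabla\Phi$, and Theorem~\ref{thm:pos}(ii) holds for every batch size.

Alternatively, $z_k\to z^*$ almost surely whenever $m_k\to\infty$, however slowly. Indeed, $\|\bar G_k-\clip_\gamma\nabla f(z_k)\|=O(m_k^{-1/2})$ uniformly on $B_r$, so Lemma~\ref{lem:absorb} applies with $K=\{z^*\}$.
\end{remark}

\section{Arbitrary dynamics for batches of size at least two}\label{sec:main}

We come to the main result.

\begin{theorem}[Universality]\label{thm:main}
Let $m,d\ge2$ and $\delta\in(0,1/4)$. Let $V$ be a $C^1$ vector field on $\B$ with $\langle V(\xi),\xi\rangle<0$ for $\|\xi\|=1$. There is $c>0$ such that, for all sufficiently large $n$ and all $0<\gamma\le cn/\log n$, one can choose $\alpha>0$ and points $y_1,\dots,y_n$, affinely spanning $\R^d$ and with $D\le1$, with the following properties.
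\begin{enumerate}[label=(\roman*)]
\item There are a $C^1$ embedding $\Psi:\B\to\R^d$, a number $\lambda>0$ and a field $\tilde V$ with $\|\tilde V-V\|_{C^1(\B)}\le\delta$ such that $F$ is smooth near $\Psi(\B)$ and
\[
-F(\Psi(\xi))=\lambda\,\Psi'(\xi)\tilde V(\xi)\qquad\text{for }\xi\in\B.
\]
\item Every compact invariant set of the mean flow lies in $\Psi(\B)$. In particular, under \emph{(A)}, $\mathcal L$ is almost surely the image under $\Psi$ of an ICT set of $\tilde V$.
\item For some index set $I$, the weight $\sum_{i\in I}w_i(\Psi(\xi))$ is at least $1-\delta$ if $\xi_1\ge\delta$, and at most $\delta$ if $\xi_1\le-\delta$.
\end{enumerate}
\end{theorem}

Hyperbolic sets survive $C^1$ perturbations. The mean flow can thus have arbitrarily many stable equilibria when $d=2$, and horseshoes when $d=4$. For cycles we obtain an almost sure statement about the iterates themselves.

\begin{corollary}[Almost sure cycling]\label{cor:cycle}
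Let $m\ge2$, $d\ge3$ and $\delta>0$, and put $A=[\,I_d\ \ 0\,]\in\R^{d\times(d+1)}$ and $b=0$. There is $c>0$ such that, for all large $n$ and $0<\gamma\le cn/\log n$, some $\alpha>0$ and $x_1,\dots,x_n\in\R^d\times\{0,1\}$ with $D\le1$ have the following property. Under \emph{(A)}, for every $z_0$ and all steps $\beta_k\asymp k^{-a}$ with $a\in(1/2,1]$, the set $\mathcal L$ is almost surely one fixed nonconstant periodic orbit of the mean flow. Moreover, almost surely,
\[
\liminf_k\,x(z_k)_{d+1}\le\delta,\qquad\limsup_k\,x(z_k)_{d+1}\ge1-\delta.
\]
\end{corollary}

\begin{remark}[Optimality]
Theorem~\ref{thm:pos} shows that each restriction is needed. For $m=1$ the mean flow is the gradient flow of a convex function. For $\gamma\ge\Gamma_nD$ it has a stable equilibrium, so the order $n/\log n$ cannot be improved. Since it decreases volume, it cannot reproduce a $d$-dimensional field with a source. Finally, the corollary fails for $d\le2$.
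\end{remark}

The proof of Theorem~\ref{thm:main} has three steps.
\begin{enumerate}
\item We place all but boundedly many data points at one location. They pin the last coordinate of $z$ and exert no force on the others. The main outliers come in nearby pairs, and the losses of different pairs have different orders of magnitude.
\item A batch with a single such outlier has an almost constant clipped gradient, and we arrange for these constants to cancel. A batch with both members of a pair points in a direction that depends on $z$ through a sigmoid. What remains of $F$ is a sigmoidal network (Lemma~\ref{lem:local}).
\item A few more outliers act as walls and confine all invariant sets to the region where this description is valid (Lemma~\ref{lem:global}). Then (T4) supplies $\Psi$.
\end{enumerate}

\subsection{The dataset}
Write $\eta=(\xi,s)\in\R^{d-1}\times\R$ and put $q:=e_1+e_d$. We first fix the quantities that do not depend on $n$.

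Extend $V$ to a $C^1$ field on $\R^{d-1}$ with $\langle V(\xi),\xi\rangle<0$ for $\|\xi\|\ge1$. By (T5), approximate $-V$ in $C^1$ on $\{\|\xi\|\le4\sqrt d\}$ by
\[
\sum_{j=1}^Jv_j\,\sigma(\langle a_j,\xi\rangle+\theta_j).
\]
After a perturbation, the first coordinate $a_{j1}$ of every $a_j$ is nonzero. By appending a term, we may assume that $v_J=0$, $\theta_J=0$ and $a_J=Ke_1$, where $\sigma(K\delta)>1-\delta$.

The vector $\nu_j^0:=(a_j,-a_{j1})$ is orthogonal to $q$. Since $a_{j1}\ne0$, we can choose a lift $\tilde v_j=(v_j,t_j)$ with $\langle\tilde v_j,\nu_j^0\rangle>0$ and $\langle\tilde v_j,q\rangle\ne0$. The projection of $\nu_j^0$ onto $\R\tilde v_j$ is then $\tau_j\tilde v_j$ with $\tau_j>0$, and $\nu_j^0-\tau_j\tilde v_j$ is not orthogonal to $q$. Let $u_j$ be the multiple of this last vector with
\[
\langle u_j,q\rangle=j+2.
\]
Then $U'(u_j)\nu_j^0=\tau_j\tilde v_j/\|u_j\|$. Hence $v_j=c_j\,\Pi U'(u_j)\nu_j^0$ for some $c_j>0$.

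Put $R:=\max\{4,\|u_1\|,\dots,\|u_J\|\}$. Choose positive integers $n_*,n_1,\dots,n_J$ with $n_j^2/n_*^2$ close to $c_j$, and then a small $\rho>0$ with $4\sqrt d\,\rho R\le1/4$. Set
\[
\nu_j:=\nu_j^0+\rho\theta_je_d,\qquad
N(\eta):=\sum_{j=1}^J\frac{n_j^2}{n_*^2}\,\sigma(\langle\nu_j,\eta\rangle+\theta_j)\,U'(u_j)\nu_j.
\]
If these approximations are accurate enough, then for some $s_0\in(0,1/10]$,
\begin{equation}\label{net}
\|V+\Pi N(\cdot,0)\|_{C^1(\B)}<\delta,\qquad
\langle\Pi N(\xi,s),\xi\rangle>0\quad\text{for }1\le\|\xi\|\le4\sqrt d,\ |s|\le s_0.
\end{equation}
From now on $n\to\infty$, and constants may depend on $m$ and on everything just fixed.

Put $\Lambda:=\log n$ and $h:=1/(\rho\Lambda)$. The list $y_1,\dots,y_n$ consists of:
\begin{itemize}
\item \emph{group $j$}, for $1\le j\le J$: $n_j$ copies of $u_j$ and $n_j$ copies of $u_j':=u_j+h\nu_j$;
\item \emph{group $0$}: $n_0:=8(n_1+\dots+n_J)$ copies of a point $u_0$ defined below;
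\item the \emph{walls}: one copy of each $\omega=\pm(e_i-q_ie_d)-2\rho e_d$, for $1\le i<d$;
\item the \emph{bulk}: the remaining $n-O(1)$ points, all equal to $-e_d/\Lambda$.
\end{itemize}
Points outside the bulk are called \emph{outliers}. If a batch meets a group, its \emph{rank} is the largest $j$ such that it meets group $j$. Its \emph{leader} is $u_j$ if it contains $u_j$, and $u_j'$ otherwise.

Let $\pi_0$ be the probability of rank $0$, and put $v:=\E[U(\text{leader})\mathbf 1\{\text{rank}\ge1\}]$. Neither depends on the position of $u_0$, and
\begin{equation}\label{first}
\pi_0=\frac{mn_0}n+O(n^{-2}),\qquad v=\frac mn\sum_{j=1}^Jn_j\big(U(u_j)+U(u_j')\big)+O(n^{-2}).
\end{equation}
Thus $\|v\|\le\pi_0/3$ for large $n$. Let $U(u_0)$ be the unit vector with $\Pi U(u_0)=-\Pi v/\pi_0$ and positive last coordinate. Its inner product with $q$ is at least $(\sqrt8-1)/3>1/2$. We can therefore normalize $\langle u_0,q\rangle=2$, with $\|u_0\|\le4$.

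By construction, $\pi_0U(u_0)+v$ is a positive multiple of $e_d$ of size $\asymp1/n$. Define the clipping level $\gamma_n\asymp n/\Lambda$ by
\begin{equation}\label{balance}
\gamma_n\big(\pi_0U(u_0)+v\big)=\bar\varphi\,e_d,\qquad\bar\varphi:=\frac1{e\Lambda}.
\end{equation}
We work with $\gamma=\gamma_n$ and rescale at the end.

\subsection{Estimates for the mean field}
Introduce coordinates and a window by
\[
\bar z:=\Lambda q,\qquad z=\bar z+\eta/h=\Lambda(q+\rho\eta),\qquad\W:=\{z:\|\eta\|\le4\sqrt d\}.
\]
We also allow $\alpha=\infty$, meaning $\ell(y,z)=\exp\langle y,z\rangle$. In that case, on $\W$,
\begin{equation}\label{levels}
n^{j+7/4}\le\ell(u_j,z)\le n^{j+9/4},\qquad
\frac{\ell(u_j',z)}{\ell(u_j,z)}=\exp(\langle\nu_j,\eta\rangle+\theta_j).
\end{equation}
Each wall satisfies $1\le\|\omega\|\le\sqrt5$ and
\begin{equation}\label{walls}
\ell(\omega,z)=n^{\rho(\langle\omega,\eta\rangle-2)},\qquad
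|\langle\omega,\eta\rangle-\langle\Pi\omega,\xi\rangle|\le1/5\quad\text{if }|s|\le s_0.
\end{equation}
In particular $\ell(\omega,z)\le n^{1/4}$ on $\W$. The gradient of a bulk loss is $-\bar\varphi e^{-\rho s}e_d$.

\begin{lemma}[Local form]\label{lem:local}
Put $\varepsilon:=m(m-1)n_*^2\gamma h/n^2\asymp1/(n\Lambda^2)$. If $n$ is large and $\alpha$ is sufficiently large in terms of $n$, then $F$ is smooth near $\W$. With derivatives taken in $\eta$:
\begin{enumerate}[label=(\alph*)]
\item $\langle F,e_d\rangle=\bar\varphi\,(1-e^{-\rho s}+o(1))$ in $C^1(\W)$;
\item $\Pi F=\varepsilon\,(\Pi N+o(1))$ in $C^1(\{\|\xi\|\le3/2,\ |s|\le s_0\})$;
\item $\langle\Pi F,\xi\rangle>0$ on $\W\cap\{\|\xi\|\ge1,\ |s|\le s_0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\alpha=\infty$ first. A batch that meets no group has gradient of norm $O(n^{1/4})<\gamma$, so it is not clipped. By linearity, these batches contribute
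\begin{equation}\label{unclipped}
-(1-O(1/n))\,\bar\varphi e^{-\rho s}e_d+\frac{\varpi}n\sum_\omega\ell(\omega,z)\,\omega
\end{equation}
to $F$. Here $\varpi$ is the probability that $m-1$ indices avoid all groups, and the factor $1-O(1/n)$ does not depend on $z$.

Now take a batch of rank $j$ with $l$ copies of $u_j$ and $l'$ copies of $u_j'$. By \eqref{levels}, its gradient is a scalar of order at least $n^{7/4}$ times
\[
u_j+h\varsigma\nu_j+E,\qquad
\varsigma:=\frac{l'\exp(\langle\nu_j,\eta\rangle+\theta_j)}{l+l'\exp(\langle\nu_j,\eta\rangle+\theta_j)}.
\]
The middle term is absent if $j=0$, and $E$ collects the points outside group $j$. Such a batch is clipped, so $G_S=\gamma U(u_j+h\varsigma\nu_j+E)$.

Differentiating a ratio of losses in $\eta$ costs a factor $O(\Lambda)$. Hence $\|E\|_{C^1}=O(\Lambda n^{-1/2})$ always, and $\|E\|_{C^1}=O(\Lambda n^{-7/4})$ if the batch has only one outlier. One outlier occurs with probability $O(n^{-1})$, and two or more with probability $O(n^{-2})$. Dropping $E$ therefore changes $F$ by $O(\gamma\Lambda n^{-5/2})=o(\varepsilon)$ in $C^1$.

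After this change, $G_S=\gamma U(\text{leader})$ unless $l,l'\ge1$. In the latter case,
\[
G_S-\gamma U(\text{leader})=\gamma h\varsigma\,U'(u_j)\nu_j+O(\gamma h^2)\quad\text{in }C^1.
\]
With probability $(1+o(1))\,m(m-1)n_j^2/n^2$, the batch consists of one $u_j$, one $u_j'$ and bulk points, and then $\varsigma=\sigma(\langle\nu_j,\eta\rangle+\theta_j)$. All other batches with $l,l'\ge1$ have total probability $O(n^{-3})$. The leaders contribute $\bar\varphi e_d$ by \eqref{balance}. Adding \eqref{unclipped}, we obtain, in $C^1(\W)$,
\[
F=\bar\varphi\,\big(1-e^{-\rho s}+O(1/n)\big)e_d+\frac\varpi n\sum_\omega\ell(\omega,z)\,\omega+\varepsilon\,(N+o(1)).
\]

The wall term is $O(\Lambda n^{-3/4})=o(\bar\varphi)$ in $C^1(\W)$, which gives (a). On the set in (b), \eqref{walls} shows that it is $O(\Lambda n^{-1-3\rho/10})=o(\varepsilon)$ in $C^1$, which gives (b). For (c), walls with $\langle\Pi\omega,\xi\rangle\ge0$ contribute nonnegatively. The others have $\ell(\omega,z)\le n^{-\rho}$ and contribute $o(\varepsilon)$. Now apply \eqref{net}.

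Finally, no batch gradient has norm exactly $\gamma$ on $\W$. For fixed $n$, the field $F$ is therefore smooth near $\W$ for large $\alpha$, and it converges in $C^1(\W)$ as $\alpha\to\infty$.
\end{proof}

\begin{lemma}[Confinement]\label{lem:global}
If $n$ is large and $\alpha$ is sufficiently large in terms of $n$, then $\langle F(z),z-\bar z\rangle>0$ whenever $\|\eta\|\ge4\sqrt d$. Moreover, the $y_i$ affinely span $\R^d$.
\end{lemma}

\begin{proof}
\emph{The region $\|z\|\le\Lambda^3$.} By compactness it suffices to treat $\alpha=\infty$. Put $\varphi(z):=\min\{\gamma,\bar\varphi e^{-\rho s}\}$ and
\[
F^0(z):=-\varphi(z)e_d+\frac mn\sum_{y_i\text{ outlier}}\clip_\gamma\big(\ell(y_i,z)\,y_i/m\big).
\]
A batch without outliers has $G_S=-\varphi e_d$. In a batch with one outlier, deleting the bulk terms changes $G_S$ by at most $2\varphi$. The other batches have probability $O(n^{-2})$. Since $\gamma/n\asymp\bar\varphi$, it follows that
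\[
F=F^0+O\big((\varphi+\bar\varphi)/n\big).
\]
By \eqref{first}--\eqref{walls}, we also have $F^0(\bar z)=O(\bar\varphi/n)$. Therefore
\begin{equation}\label{mono}
\langle F(z),z-\bar z\rangle\ge\langle F^0(z)-F^0(\bar z),z-\bar z\rangle-O\Big(\frac{\varphi+\bar\varphi}n\,\|z-\bar z\|\Big).
\end{equation}
Every summand of $F^0$ has the form $\psi(\langle y,z\rangle)\,y$ with $\psi$ nondecreasing. Each thus contributes nonnegatively to the inner product on the right, and it suffices to find one that exceeds the error.

If $|s|\ge s_0$, the bulk contributes $|\varphi-\bar\varphi|\,\rho\Lambda|s|\ge c\Lambda(\varphi+\bar\varphi)$. The error is only $O((\varphi+\bar\varphi)\Lambda^3/n)$.

If $|s|\le s_0$, then $\|\xi\|_\infty\ge3$. Choose the wall with $\langle\Pi\omega,\xi\rangle=\|\xi\|_\infty$. By \eqref{walls},
\[
\ell(\omega,z)\ge n^{4\rho/5},\qquad\ell(\omega,\bar z)=n^{-2\rho},\qquad\langle\omega,z-\bar z\rangle\ge c\|z-\bar z\|.
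\]
This wall contributes at least $\|z-\bar z\|/n$ for large $n$. The error is only $O(\|z-\bar z\|/(n\Lambda))$.

\smallskip
\emph{The region $\|z\|\ge\Lambda^3$.} Here any $\alpha\ge\Lambda^2$ will do. We first claim that $-e_d$, the walls and $u_1$ positively span $\R^d$. Suppose that $tq+(\zeta,0)$ has nonpositive inner product with all of them. The vector $-e_d$ gives $t\ge0$, and the walls give $\|\zeta\|_\infty\le2\rho t$. Then $u_1$ gives $t(3-2\rho\sqrt dR)\le0$. So $t=0$ and $\zeta=0$, which proves the claim.

These vectors do not depend on $n$. Hence, for every $z$, there is an index $i$ with $\langle y_i,z\rangle\ge c\|z\|/\Lambda$. In particular, $0$ is interior to the convex hull of the $y_i$.

Let $S$ be a batch containing $i$. Then $f_S(z)\ge\exp(c\Lambda^2)/m$. A distribution on $m$ points has entropy at most $\log m$, so
\[
\langle\bar y_S(z),z\rangle\ge\langle y_i,z\rangle-\log m\ge c\|z\|/(2\Lambda).
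\]
By \eqref{grad} and $\|\bar y_S\|\le2R$, the batch is clipped and the cosine of the angle between $G_S(z)$ and $z$ is at least $c'/\Lambda$. Thus
\[
\langle G_S(z),z-\bar z\rangle\ge\gamma(c'\Lambda^2-2\Lambda).
\]
These batches have probability at least $1/n$, so they contribute at least $c''\Lambda$.

For any batch and any $z'$, convexity gives $\langle G_S(z),z-z'\rangle\ge-f_S(z')$. For a batch without outliers, take $z'=\bar z$, where $f_S(\bar z)=\exp(\Lambda^2/\alpha-1)\le1$. The remaining batches have probability $O(1/n)$, and $z'=0$ gives $\langle G_S(z),z-\bar z\rangle\ge-1-2\gamma\Lambda$ for them. The total negative contribution is therefore $O(1)$, which is less than $c''\Lambda$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\alpha$ as in Lemmas~\ref{lem:local} and~\ref{lem:global}, and let $\mathcal K$ be a compact invariant set. At a point where a smooth function attains its maximum over $\mathcal K$, its derivative along the flow vanishes. Applied to $\|z-\bar z\|^2$, this and Lemma~\ref{lem:global} give $\mathcal K\subset\W$. Applied to $\pm s$, it gives $|s|=o(1)$ on $\mathcal K$ by Lemma~\ref{lem:local}(a), uniformly in $\mathcal K$. Applied to $\|\xi\|^2$, it gives $\|\xi\|<1$ on $\mathcal K$ by Lemma~\ref{lem:local}(c).

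The mean flow reads $\dot\eta=-hF$. Divide this field by $h\bar\varphi$. On $\{\|\xi\|\le3/2,\ |s|\le s_0\}$ it becomes
\[
\dot\xi=-(\varepsilon/\bar\varphi)\,(\Pi N+o(1)),\qquad\dot s=e^{-\rho s}-1+o(1),
\]
with errors in $C^1$ and $\varepsilon/\bar\varphi\to0$. This is a vanishing perturbation of the system in (T4). Multiply the perturbation by a fixed cutoff which equals one for $\|\xi\|\le5/4$ and is supported in $\{\|\xi\|<3/2\}$, and regard $\xi$ as a point of a large torus. Then (T4) gives an invariant graph $s=\chi(\xi)$ with $\chi\to0$ in $C^1$. For large $n$ it contains every $\mathcal K$. Define
\[
\Psi(\xi):=\bar z+(\xi,\chi(\xi))/h,\qquad\tilde V:=-\varepsilon^{-1}\Pi F\circ\Psi,\qquad\lambda:=h\varepsilon.
\]
Since $F$ is tangent to the graph, $-F\circ\Psi=\lambda\Psi'\tilde V$. By Lemma~\ref{lem:local}(b), $\tilde V\to-\Pi N(\cdot,0)$ in $C^1(\B)$. With \eqref{net} and Proposition~\ref{prop:limit}, this proves (i) and (ii).

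For (iii), let $I$ index the copies of $u_J'$. The weights \eqref{recovery} do not depend on $\alpha$. By \eqref{levels}, all points outside group $J$, including the bulk, have total weight $o(1)$. Hence
\[
\sum_{i\in I}w_i(\Psi(\xi))=\sigma(K\xi_1)+o(1)
\]
uniformly on $\B$, and (iii) follows from the choice of $K$.

It remains to adjust the clipping level. For $t>0$, the substitution
\[
(y,z,\alpha,\gamma)\mapsto(ty,\ z/t,\ \alpha/t^2,\ t\gamma)
\]
preserves all losses and weights, and multiplies all clipped gradients by $t$. It therefore preserves (i)--(iii). Our dataset has diameter at most $3R$ for large $n$. Taking $t\le1/(3R)$ yields every $\gamma\le\gamma_n/(3R)\asymp n/\log n$, with $D\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cycle}]
Put $\varrho^2:=\xi_1^2+\xi_2^2$ and
\[
V(\xi):=\big((\tfrac14-\varrho^2)\xi_1-\xi_2,\ (\tfrac14-\varrho^2)\xi_2+\xi_1,\ -\xi_3,\dots,-\xi_{d-1}\big).
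\]
On the unit sphere, $\langle V,\xi\rangle=-\varrho^4+\frac54\varrho^2-1<0$. The chain recurrent set of $V$ consists of the origin and the circle of radius $1/2$ in the $(\xi_1,\xi_2)$-plane. Both are hyperbolic, and $V'(0)$ has the eigenvalues $\frac14\pm\mathrm i$.

The chain recurrent set is upper semicontinuous in the field, and hyperbolic equilibria and cycles persist as isolated invariant sets. So every field sufficiently $C^1$-close to $V$ has exactly two ICT sets. They are a linearly unstable equilibrium $\hat\xi$ and a cycle on which $\xi_1$ takes both values $\pm1/4$.

Apply Theorem~\ref{thm:main}, decreasing $\delta$ if necessary, and put $x_i:=(y_i,\mathbf 1\{i\in I\})$. Almost surely, $\mathcal L$ is the image of the cycle or the point $\hat z:=\Psi(\hat\xi)$. We exclude the latter by (T3). By Theorem~\ref{thm:main}(i), $F$ is smooth near $\hat z$, and $-F'(\hat z)$ has an eigenvalue with positive real part.

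For a unit vector $\theta$, the variable $\langle\theta,G_S(\hat z)\rangle$ has mean zero. It is not identically zero, because the batch $(i,\dots,i)$ gives a positive multiple of $y_i+\hat z/\alpha$, and the $y_i$ affinely span $\R^d$. By compactness and continuity, $\E\langle\theta,G_S(z)-F(z)\rangle_+$ is bounded away from zero for all unit $\theta$ and all $z$ near $\hat z$. The projection is eventually inactive, so (T3), applied to the unprojected recursion started at each fixed time, gives $\mathbb P(z_k\to\hat z)=0$. The statement on $x(z_k)_{d+1}$ follows from Theorem~\ref{thm:main}(iii).
\end{proof}

\section{Conclusion}

For the exponentiated MEM dual, the order in which one clips and averages decides the long-run behavior. Clipping single gradients replaces the objective by another convex function, and it leaves the solution unchanged once $\gamma\ge\Gamma_nD$. Clipping the average of two or more gradients allows a bounded number of outliers to impose arbitrary dynamics in dimension $d-1$, at clipping levels of the same order $Dn/\log n$.

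These are worst-case results, and our examples use a very large $\alpha$. They do not show that the image experiments of \cite{KRCH} cycle. Two questions remain open. For $m\ge2$ and $\Gamma_nD\le\gamma\le nD$, the solution is locally attracting, but we do not know whether other attractors can coexist with it. It would also be useful to find conditions on the data which restore convergence at clipping levels independent of $n$.

\end{document}
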